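# Optimal convergence exponents for equilibrium and fixed point problems on every bounded closed convex subset of a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every bounded closed convex subset $C$ of a real Hilbert space, the exponent of the number of evaluations that deterministic methods need to solve four problems on $C$. These are monotone equilibrium problems with Lipschitz sections, Lipschitz monotone variational inequalities, fixed point problems for nonexpansive self-mappings, and smooth convex minimization. The exponents are given by the heights of separated binary trees in $C$. The lower bounds hold at each accuracy. Any power bound on the heights gives the corresponding upper bound, up to logarithms of the accuracy and independently of the dimension. Only evaluations are counted, and the set $C$ is known to the method.

**MSC:** 47H09; 47J20; 49J40; 90C60

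**Keywords:** equilibrium problems; variational inequalities; fixed point problems; oracle complexity; cutting methods

## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. For $F_1:C\times C\to\mathbb R$, the equilibrium problem (EP) asks for $x\in C$ with

$$F_1(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

The choice $F_1(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality (VI)

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

For $A=\nabla f$ with $f$ convex, this is the minimization problem (MP). For $A=I-T$ with $T:C\to C$, it is the fixed point problem (FP)

$$Tx=x.\tag{1.3}$$

Bnouhachem, Al-Homidan and Ansari [1] proved strong convergence of a projection method to a common solution of (1.1) and (1.3). Their theorem allows any closed convex set, which enters the iteration through a projection and a resolvent, and it gives no rate. We ask how fast each of these problems can be solved on a *given* set.

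We use the following classes and errors. Each error vanishes exactly at the solutions.

| Problem | Assumptions | A query at $x$ returns | Error at $x$ |
|---|---|---|---|
| EP | Assumption 2.1; each $F_1(x,\cdot)$ is 1-Lipschitz | $F_1(x,\cdot)$ | $\sup_{y\in C}F_1(y,x)$ |
| VI | $A:C\to H$ monotone and 1-Lipschitz | $Ax$ | $\sup_{y\in C}\langle Ay,x-y\rangle$ |
| FP | $T:C\to C$ nonexpansive | $Tx$ | $\lVert x-Tx\rVert$ |
| MP | $f$ convex on $H$, $\nabla f$ 1-Lipschitz | $f(x),\nabla f(x)$ | $f(x)-\min_Cf$ |

A *method* knows $C$, queries points of $C$ chosen deterministically from the earlier answers, and returns a point of $C$. Let $N_{\rm EP}(\varepsilon)$, $N_{\rm VI}(\varepsilon)$, $N_{\rm FP}(\varepsilon)$ and $N_{\rm MP}(\varepsilon)$ be the least numbers of queries that guarantee an error of at most $\varepsilon$.

On an infinite-dimensional ball, these numbers have the orders $\varepsilon^{-2}$, $\varepsilon^{-1}$, $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$; see [3–7]. In 2015, Guzmán [8] asked about the complexity of smooth minimization on an $\ell_p$-ball when smoothness is measured in a different norm. In 2026, Bullins *et al.* [9] studied such nondual settings for Lipschitz minimization, with tools from online learning. Loginov *et al.* [10] treated several smoothness classes and also monotone operators.

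The classical lower bounds for a general set use a fixed family of linear functionals that it shatters, for example a cube in one of its projections; see [3, 11]. Example 4.2 shows that cubes can give roughly the square root of the true complexity.

In this paper we show that binary trees give the correct exponents on every $C$. Definition 2.1 attaches two geometric numbers $q=q(C)\in[0,2]$ and $\gamma=\gamma(C)\in[0,1]$ to the set. Write

$$\operatorname{ord}N=\limsup_{\varepsilon\downarrow0}\frac{\ln(1+N(\varepsilon))}{\ln(1/\varepsilon)}.$$

We prove that

$$\operatorname{ord}N_{\rm EP}=q,\quad \operatorname{ord}N_{\rm VI}=\frac q2,\quad \operatorname{ord}N_{\rm FP}=\gamma,\quad \operatorname{ord}N_{\rm MP}=\frac q{q+2}.\tag{1.4}$$

The height of our trees is, up to normalization, the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari [12], which extends Littlestone's dimension [13]. Its use for upper bounds is known; see [9, 14]. To our knowledge, three things are new: lower bounds from arbitrary trees, matching upper bounds over the whole range of exponents, and the characterization for fixed points.

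## 2 Preliminaries

The letter $c$ denotes positive constants that depend at most on the exponent $p$, when one is present.

**Assumption 2.1** [2] The bifunction $F_1$ has the following properties on $C$:

- (A₁) $F_1(x,x)=0$;
- (A₂) $F_1(x,y)+F_1(y,x)\le0$;
- (A₃) $\limsup_{t\downarrow0}F_1(x+t(z-x),y)\le F_1(x,y)$;
- (A₄) $F_1(x,\cdot)$ is convex and lower semicontinuous.

**Definition 2.1** A *tree of height $h$ and separation $r>0$* is a family of points $(x_\sigma)_{\sigma\in\{0,1\}^h}$ such that, for every word $s$ of length less than $h$,

$$\operatorname{dist}\big(\operatorname{conv}\{x_\sigma:\sigma\text{ extends }s0\},\ \operatorname{conv}\{x_\sigma:\sigma\text{ extends }s1\}\big)\ge r.$$

Its diameter is $\rho=\max\|x_\sigma-x_{\sigma'}\|$. A single point is a tree of height zero. For a nonempty bounded convex set $K$:

- $h_K(r)$ is the greatest height of a tree in $K$ with separation $r$;
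- $k_K(\varepsilon)$ is the greatest height of a tree in $K$ with $r^2\ge\varepsilon\rho$.

We put $q(C)=\operatorname{ord}h_C$ and $\gamma(C)=\operatorname{ord}k_C$.

**Lemma 2.1**

(a) *Every tree satisfies $h\le2\rho^2/r^2$.*

(b) *If $h_C(r)\le(R/r)^p$ for all $r>0$, then $k_C(\varepsilon)\le(\sqrt2R/\varepsilon)^{2p/(p+2)}$.*

(c) *If $C$ is not compact, there is $b>0$ such that $h_C(b/(2n))\ge n$ and $k_C(b/(8n^{3/2}))\ge n$ for all $n\ge1$.*

*Proof* (a) Reveal a uniformly random $\sigma$ letter by letter. The conditional means of $x_\sigma$ form a martingale with increments of norm at least $r/2$. The variance of $x_\sigma$ therefore lies between $hr^2/4$ and $\rho^2/2$.

(b) If $r^2\ge\varepsilon\rho$, then $h\le2r^2/\varepsilon^2$ by (a). Hence $h^{p+2}\le(2r^2/\varepsilon^2)^p(R/r)^{2p}$.

(c) There are $x\in C$ and $u_j\rightharpoonup0$ with $x+u_j\in C$ and $\|u_j\|\to b>0$. Select $n$ of these vectors whose Gram matrix has spectrum in $[b^2/4,4b^2]$. The points $x+n^{-1}\sum_j\sigma_ju_j$ form a tree in $C$ with separation $b/(2n)$ and diameter at most $2b/\sqrt n$. □

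**Definition 2.2** Fix $r>0$. A position in the *cutting game* is a bounded closed convex set $K$. The player names a point $y\in H$. The opponent replaces $K$ by a closed convex subset, possibly empty, at distance at least $r$ from $y$. We write $\kappa(K,r)$ for the least number of moves in which the player can force the empty set.

The number $\kappa(K,r)$ is nondecreasing in $K$. The player may always name a point of the position, since $P_Ky$ is at least as close as $y$ to every point of $K$.

If the player always names the point of the position nearest to a fixed $x_0\in K$, each move increases the squared distance from $x_0$ to the position by at least $r^2$. Thus

$$\kappa(K,r)\le1+(\operatorname{diam}K)^2/r^2.\tag{2.1}$$

**Lemma 2.2** [15] *If $f_1,\dots,f_n$ are real convex functions on a convex set and $\max_if_i\ge0$ there, then some convex combination of them is nonnegative there.*

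For a nonempty compact convex $L\subset\mathbb R^d$, let $w(L)=\mathbb E\max_{z\in L}\langle\xi,z\rangle$, where $\xi$ is a standard Gaussian vector. Let $u_j(L)$ be the supremum of $\operatorname{vol}_j(PL)^{1/j}$ over orthogonal projections $P$ of rank $j$. The Wills functional at scale $s$ is

$$W_s(L)=(2\pi s^2)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(x,L)^2/(2s^2)}\,dx\ \ge1.$$

**Lemma 2.3** *The following hold, with absolute constants.*

(a) (Milman–Pisier [16]) *For a symmetric convex body $L$, $w(L)\le c\sum_{j=1}^d u_j(L)\ln(1+j)$.*

(b) (Sudakov; see [17]) *If $L$ contains $M$ points at mutual distances at least $\eta$, then $\ln M\le c\,w(L)^2/\eta^2$.*

(c) (Rogers–Shephard; see [17]) *$u_j(L-L)\le4u_j(L)$.*

(d) (McMullen; see [18]) *$\ln W_s(L)\le w(L)/s$.*

(e) [19] *A log-concave probability density gives mass at least $1/e$ to each closed half-space containing its barycenter.*

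(f) [20] *A log-concave probability density $\varphi$ on $\mathbb R$ has differential entropy at most $1-\ln\sup\varphi$.*

## 3 A cutting method and optimal convergence results

**Algorithm 3.1** Given a closed convex $K\subset C$ and $r>0$, start from the position $K$. While the position is nonempty:

1. Choose a point $y$ of the position that is an optimal move in the cutting game.
2. Use the data of the problem to pass to a closed convex subset at distance at least $r$ from $y$.

This stops after at most $\kappa(K,r)$ moves. We first bound that number, and then specify Step 2 for each problem.

**Remark 3.1** Several ingredients have earlier sources.

- Lemma 3.1 is a form of the proper learning bound of Daskalakis and Golowich [14]; compare also [9]. We give a direct proof.
- Potentials of Steiner type were used for cutting in [21]. The estimate of the Wills functional by covering numbers and local widths follows [22].
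- The upper bounds use accuracy certificates [23], the extra step of [5], Lan's accelerated level method [24] and recursive regularization [25].
- The hard instances are the usual chains [3, 4, 7]. Lemma 3.4 places them on an arbitrary tree.

**Lemma 3.1** *If $K$ is nonempty, closed and convex, $\operatorname{diam}K\le R$ and $0<r\le R$, then*

$$\kappa(K,r)\le1+\frac cr\ln\frac{eR}r\int_{r/12}^Rh_K(\eta)\,d\eta.$$

*Proof* Put $n=\kappa(K,r)-1$ and assume $n\ge1$. We first turn the opponent's strategy into a random sequence of cuts.

Suppose that $\kappa(L,r)>m+1$ with $m\ge0$. For each $y\in L$, the opponent has a reply of value greater than $m$. Separating this reply from $y$ gives an affine function $a$, with gradient of norm one, such that

$$a(y)\ge r,\qquad \kappa(L\cap\{a\le0\},r)>m.$$

The weakly compact sets $L\cap\{a\le r/2\}$ have empty intersection, so finitely many of them do. By Lemma 2.2, a convex combination of finitely many such functions is at least $r/2$ on $L$.

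Repeating this choice gives a random sequence $a_1,\dots,a_n$, with finitely many possible values, for which all the sets $K_t=K\cap\{a_1\le0,\dots,a_t\le0\}$ are nonempty and

$$\mathbb E[a_t(x)\mid a_1,\dots,a_{t-1}]\ge r/2,\quad\forall x\in K_{t-1}.$$

Choose $X\in K_n$ as a function of the sequence. Given the whole sequence, draw $b_1,\dots,b_n$ independently, with $b_t$ following the conditional law of $a_t$ given $a_1,\dots,a_{t-1}$. Write $\mathcal H_t=(a_i,b_i)_{i<t}$. Given $\mathcal H_t$, the function $b_t$ is independent of $X$ and has the same law as $a_t$. Moreover,

$$a_t(X)\le0,\qquad\mathbb E\,b_t(X)\ge r/2.\tag{3.1}$$

Fix $\eta\ge r/12$. For a nonempty convex $L\subset K$ and an affine $a$ as above, consider the nonempty slabs $L\cap\{j\eta\le a<(j+1)\eta\}$, $j\in\mathbb Z$. Let $\pi(L,a)$ be the least $j$ whose slab has the greatest tree height at separation $\eta$.

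Every slab with $|j-\pi(L,a)|\ge2$ has height less than $h_L(\eta)$. Otherwise two slabs at distance at least $\eta$ would contain trees of height $h_L(\eta)$, and these would combine into a higher tree in $L$.

Set $L_1=K$. Call $t$ an *error* if

$$\big|\lfloor a(X)/\eta\rfloor-\pi(L_t,a)\big|\ge2\quad\text{for }a=a_t\text{ or }a=b_t.$$

At an error, let $L_{t+1}$ be the slab of $L_t$ containing $X$, for the first such $a$. Otherwise let $L_{t+1}=L_t$. There are at most $h_K(\eta)$ errors.

Let $\Gamma$ record, for each error, its time, which of the two functions was used, and the position of the slab among those meeting $K$. At most $M=12R/r+2$ slabs meet $K$, so $\Gamma$ has at most $(2nM+1)^{h_K(\eta)}$ values. The set $L_t$ is a function of $(\mathcal H_t,\Gamma)$. For the conditional mutual informations $I_t=I(L_t;a_t\mid\mathcal H_t)$, the chain rule gives

$$\sum_tI_t\le\sum_tI(\Gamma;a_t,b_t\mid\mathcal H_t)\le h_K(\eta)\ln(2nM+1).\tag{3.2}$$

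The set $L_t$ is also a function of $(\mathcal H_t,X)$. Hence $I_t$ is the relative entropy of the law of $(\mathcal H_t,L_t,a_t)$ with respect to that of $(\mathcal H_t,L_t,b_t)$. The relative entropy of $P$ with respect to $Q$ is at least $(\sqrt{P(E)}-\sqrt{Q(E)})^2$ for every event $E$. Therefore

$$\mathbb P(\pi(L_t,b_t)\ge2)\le2\,\mathbb P(\pi(L_t,a_t)\ge2)+2I_t.$$

By (3.1), the event on the right implies an error. Also, $b_t(X)\ge3\eta$ implies either an error or the event on the left. Summing over $t$, and using (3.2) and $n\le R^2/r^2$, we obtain

$$\sum_t\mathbb P(b_t(X)\ge3\eta)\le h_K(\eta)\big(3+2\ln(2nM+1)\big)\le c\,h_K(\eta)\ln(eR/r).$$

Finally, (3.1) gives

$$\frac{nr}2\le\frac{nr}4+3\int_{r/12}^\infty\sum_t\mathbb P(b_t(X)\ge3\eta)\,d\eta.$$

Since $h_K(\eta)=0$ for $\eta>R$, the result follows. □

For a set with more than one point, this estimate cannot give growth slower than $1/r$. Smaller exponents need a second argument.

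**Lemma 3.2** *Let $p>0$, and let $K$ be nonempty, bounded, closed and convex, with $h_K(\eta)\le(R/\eta)^p$ for all $\eta>0$. Then*

$$\kappa(K,r)\le c\,(R/r)^p\ln^2(eR/r),\quad0<r\le R.$$

*Proof* Rescale so that $R=1$. Trees of height one show that $\operatorname{diam}K\le1$. For $p\ge1$, apply Lemma 3.1.

Let $p<1$. By Lemma 2.1(c), $K$ is compact. Choose a finite-rank orthogonal projection $P$ that moves every point of $K$ by at most $r/2$. Playing on the projected positions shows that $\kappa(K,r)\le\kappa(PK,r/2)$. Trees in $PK$ lift to trees in $K$ with the same separation. It is therefore enough to treat a convex body $K\subset\mathbb R^d$, with constants independent of $d$.

We first bound volumes. Let $Q\subset\mathbb R^j$ be a convex body of volume at least $(2e\eta)^j$. By subadditivity of entropy, some coordinate of a uniform point of $Q$ has entropy at least $\ln(2e\eta)$. Its density is log-concave, so it is at most $1/(2\eta)$ by Lemma 2.3(f). The lower and upper quartiles of this coordinate are then at least $\eta$ apart.

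Thus $Q$ contains two convex bodies at distance at least $\eta$, each with a quarter of its volume. By repetition, a body of volume $(8e\eta)^j$ contains a tree of height $j$ and separation $\eta$. Consequently

$$u_j(K)\le8e\,j^{-1/p}.$$

For $\rho\in\{1,\frac12,\frac14,\dots\}$, put $Z_\rho=(K-K)\cap B(0,\rho)$ and $m=\rho^{-2p/(2-p)}$. Lemma 2.3(c) gives $u_j(Z_\rho)\le c\min\{\rho j^{-1/2},j^{-1/p}\}$. Splitting the sum in Lemma 2.3(a) at $m$, and using $p<1$, yields

$$w(Z_\rho)\le c\rho\sqrt m\,\ln(em).$$

For $x\in K$ we have $K\cap B(x,\rho)\subset x+Z_\rho$. By Lemma 2.3(b), this intersection is covered by $\exp(cm\ln^2(em))$ balls of radius $\rho/2$ centered in $K$. Summing the logarithms over the dyadic radii shows that $K$ is covered by $\exp(cm\ln^2(em))$ translates of $Z_\rho$.

The integrand of $W_s(K)$ is at most the sum of the integrands for these translates. Take $s=r/2$ and $r^{1-p/2}/2<\rho\le r^{1-p/2}$. Lemma 2.3(d) gives

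$$\ln W_s(K)\le cm\ln^2(em)+2w(Z_\rho)/r\le c\,r^{-p}\ln^2(e/r).\tag{3.3}$$

At a position $L$, name the barycenter $y$ of $\varphi_L(x)=e^{-\operatorname{dist}(x,L)^2/(2s^2)}$. A nonempty reply $L'$ lies in $\{z:\langle g,z-y\rangle\ge r\}$ for some unit vector $g$. If $\langle g,x-y\rangle\le0$ and $z\in L'$, then

$$\|z-x\|^2\ge\|z-x-rg\|^2+r^2.$$

Hence $\varphi_{L'}(x)\le e^{-2}\varphi_{L'}(x+rg)$ on this half-space. On the opposite half-space, use $\varphi_{L'}\le\varphi_L$ and Lemma 2.3(e). We get

$$W_s(L')\le e^{-2}W_s(L')+(1-e^{-1})W_s(L),$$

that is, $W_s(L')\le W_s(L)/(1+e^{-1})$. Since $W_s\ge1$ on nonempty sets, (3.3) completes the proof. □

**Lemma 3.3** *Let $K\subset C$ be nonempty, closed and convex, and let $r>0$.*

(a) *For EP, $\kappa(K,r)$ queries give $\hat x\in K$ with $\sup_{x\in K}F_1(x,\hat x)\le r$.*

(b) *For a monotone $\Lambda$-Lipschitz operator $A$ with $\Lambda>0$, $2\kappa(K,r)$ queries give $\hat x\in K$ with $\sup_{x\in K}\langle Ax,\hat x-x\rangle\le3\Lambda r^2$.*

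*Proof* (a) In Algorithm 3.1, intersect the position with $\{x:F_1(y,x)\le-r\}$, which is at distance at least $r$ from $y$. When the position is empty, Lemma 2.2 gives convex weights on the queried points with $\sum_i\lambda_iF_1(y_i,x)\ge-r$ on $K$. By (A₂) and (A₄), $\hat x=\sum_i\lambda_iy_i$ has the required property.

(b) Let $y'$ minimize $\langle Ay,\cdot\rangle$ on $K\cap B(y,r)$. For $x$ in this set,

$$\langle Ay',x-y'\rangle\ge\langle Ay,x-y'\rangle-2\Lambda r^2\ge-2\Lambda r^2.$$

We may therefore cut with $\{x:\langle Ay',x-y'\rangle\le-3\Lambda r^2\}$. Finish as in (a), averaging the points $y'$. □

**Theorem 3.1** *Let $p,R>0$, $0<\theta\le1$ and $\ell=\ln(e/\theta)$.*

(a) *If $h_C(r)\le(R/r)^p$ for all $r>0$, then*

$$N_{\rm EP}(\theta R)\le c\,\theta^{-p}\ell^2,\quad N_{\rm VI}(\theta R^2)\le c\,\theta^{-p/2}\ell^2,\quad N_{\rm MP}(\theta R^2)\le c\,\theta^{-p/(p+2)}\ell^2.$$

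(b) *If $k_C(\varepsilon)\le(R/\varepsilon)^p$ for all $\varepsilon>0$, then $N_{\rm FP}(\theta R)\le c\,\theta^{-p}\ell^{p+3}$.*

*Proof* Either hypothesis implies $\operatorname{diam}C\le R$.

(a) The first two bounds follow from Lemmas 3.2 and 3.3.

For MP, minimizing one linearization of $f$ over $C$ gives a point with error at most $R^2$. Suppose that $b_0$ has error at most $\Delta\le R^2$. We show how to reach error $3\Delta/4$. Put

$$\lambda=f(b_0)-\Delta/2,\qquad r=(R^p\Delta)^{1/(p+2)},\qquad\alpha=\Delta/(4r^2)\le1/4.$$

Start Algorithm 3.1 on $C$, with $b=b_0$. At the named point $y$, let $l$ be the linearization of $f$ at $(1-\alpha)b+\alpha y$. If the part of the position where $l\le\lambda$ is at distance at least $r$ from $y$, pass to that part.

Otherwise keep the position, choose $x$ in it with $l(x)\le\lambda$ and $\|x-y\|<r$, and replace $b$ by $b^+=(1-\alpha)b+\alpha x$. Then

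$$f(b^+)\le l(b^+)+\alpha^2r^2/2\le(1-\alpha)f(b)+\alpha(\lambda+\Delta/8).$$

After $\lceil2/\alpha\rceil$ such replacements, $f(b)\le f(b_0)-\Delta/4$. If the position becomes empty first, then $\min_Cf\ge\lambda$, so $b_0$ has error at most $\Delta/2$.

This stage takes at most $\kappa(C,r)+8r^2/\Delta+2$ queries. By Lemma 3.2, this is at most $c(R^2/\Delta)^{p/(p+2)}\ell^2$ when $\Delta\ge\theta R^2$. The costs of the stages sum geometrically.

(b) The operator $A=I-T$ is monotone and 2-Lipschitz. Let $J\ge0$ be the least integer with $2^J\theta\ge2+\sqrt J$, so that $1\le J\le c\ell$. Put

$$\tau=\frac{\theta R}{2+\sqrt J},\qquad D_j=2^{-j}R.$$

Then $D_J\le\tau<D_j$ for $j<J$. We compute points $u_j\in C$ for which there exist $z_j\in C$ with

$$\|u_j-z_j\|\le D_j,\qquad\|Az_j\|\le\sqrt j\,\tau.\tag{3.4}$$

For $j=0$, take any $u_0\in C$ and a fixed point $z_0$ of $T$, which exists by Browder's theorem.

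Assume (3.4) for some $j<J$. Put $\mu=\tau/D_j$ and $Bx=Ax+\mu(x-u_j)$. The zero $z_{j+1}$ of $B$ is the fixed point of the contraction $(T+\mu u_j)/(1+\mu)$ of $C$. With $v=\mu(u_j-z_j)$, monotonicity gives

$$\langle Az_{j+1}-Az_j,\ v-Az_{j+1}\rangle\ge0.$$

So $Az_{j+1}$ lies in the ball with diameter $[Az_j,v]$, and

$$\|Az_{j+1}\|\le\tfrac12\big(\|Az_j+v\|+\|Az_j-v\|\big)\le\big(\|Az_j\|^2+\|v\|^2\big)^{1/2}\le\sqrt{j+1}\,\tau.$$

In particular, $z_{j+1}$ belongs to $K=\{x\in C:\|x-u_j\|\le\sqrt JD_j\}$.

Apply Lemma 3.3(b) to $B$ on $K$, with $\Lambda=3$ and $r=\sqrt{\tau D_j}/12$, and call the output $u_{j+1}$. Test its error at the midpoint of $u_{j+1}$ and $z_{j+1}$. Strong monotonicity gives $\mu\|u_{j+1}-z_{j+1}\|^2/4\le9r^2$, which proves (3.4) for $j+1$.

The diameter of $K$ is at most $\rho=2\sqrt JD_j$. Hence

$$h_K(\eta)\le k_C(\eta^2/\rho)\le(\sqrt{R\rho}/\eta)^{2p}.$$

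Since $1\le R\rho/r^2\le cJ/\theta$, Lemma 3.2 bounds the cost of each of the $J$ stages by $c(J/\theta)^p\ell^2$. At the end, $\|Au_J\|\le2D_J+\sqrt J\tau\le\theta R$. □

We turn to lower bounds. The separating directions of a tree vary from node to node and need not be orthogonal. The next lemma extracts an orthogonal chain from them, whatever queries a method makes.

**Lemma 3.4** *There is an absolute $c_0\in(0,1]$ with the following property. Take a tree of height $h\ge1$, separation $r$ and diameter $\rho$, and an integer $n$ with $1\le n\le c_0h/\ln(e\rho/r)$. Put $a=r/4$ and $\delta=a/(10h)$. If $y_1,\dots,y_n\in H$ are presented successively, one can answer each $y_i$ with a vector $g_i$, depending only on $y_1,\dots,y_i$, so that:*

(i) *the $g_i$ are pairwise orthogonal, $\|g_i\|\le1$, and $\langle g_i,y_j\rangle=0$ for $j\le i$;*

(ii) *some point $x^*$ of the tree satisfies $a\le\langle g_i,x^*\rangle\le a+\delta$ for all $i$.*

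*Proof* For $S\subset\{0,1\}^h$, let $S_s$ be the set of its members that extend the word $s$. Define the weight

$$\omega(S)=\max_s|S_s|\,2^{-(h-|s|)/2}.$$

The full set has weight $2^{h/2}$. We use two operations.

*Freezing.* Given a unit vector $v$, partition $S$ into at most $M=1+\rho/\delta$ parts, on each of which $\langle v,x_\sigma\rangle$ varies by at most $\delta$. The weight is subadditive, so we can keep a part of weight at least $\omega(S)/M$.

*Splitting.* If $\omega(S)>1$, a maximizing word $s$ has length less than $h$. By maximality, each of $S_{s0}$ and $S_{s1}$ has at most $|S_s|/\sqrt2$ elements. Each therefore has at least $(1-1/\sqrt2)|S_s|$ elements, and weight at least $(\sqrt2-1)\omega(S)\ge\omega(S)/3$. The convex hulls of the corresponding points are at distance at least $r$.

We maintain a set $S$ and a subspace $V$ with an orthonormal basis of frozen vectors. Initially $S$ is the full set and $V=\{0\}$. When $y_i$ arrives, add it to $V$ and freeze the new basis vector, if there is one. Then split $S$.

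Any difference of two points of $\operatorname{conv}\{x_\sigma:\sigma\in S\}$ has a component in $V$ of norm at most $\delta\sqrt{2n}\le r/2$. The projections of the two separated hulls onto $V^\perp$ are thus at distance at least $r/2$. One of these projections is at distance at least $a$ from the origin. Keep the corresponding part of $S$, and let $v\in V^\perp$ be the normalized least-norm point of that projection. Then $\langle v,x_\sigma\rangle\ge a$ on $S$.

Add $v$ to the basis and freeze it. Its values on the remaining set lie in $[t,t+\delta]$ for some $t\ge a$. Answer with $g_i=(a/t)v$.

Each round divides the weight by at most $3M^2$. By Lemma 2.1(a), $M\le81(\rho/r)^3$. For small $c_0$ we have $(3M^2)^n\le2^{h/2}$, so every splitting is possible and $S$ stays nonempty. Any remaining point serves as $x^*$. □

**Theorem 3.2** *There is an absolute $c_1>0$ such that, if $C$ contains a tree of height $h\ge1$, separation $r$ and diameter $\rho$, then each of*

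$$N_{\rm EP}(c_1r),\qquad N_{\rm VI}(c_1r^2),\qquad N_{\rm FP}(c_1r^2/\rho),\qquad N_{\rm MP}(c_1r^2/h)$$

*is at least $n=\lfloor c_0h/\ln(e\rho/r)\rfloor$.*

*Proof* Assume $n\ge1$. Consider a method with queries $y_1,\dots,y_{n-1}$ and output $y_n$, and present these points to Lemma 3.4. In each instance below, the answer at $y_j$ depends only on $g_1,\dots,g_j$. The instance can therefore be built during the run, and the completed instance reproduces that run.

Put $Gx=(\langle g_i,x\rangle)_{i\le n}$ and $\zeta_i(x)=\langle g_i,x\rangle-a$. Then $\|G\|\le1$, and

$$\zeta_i(y_j)=-a\quad(i\ge j),\qquad\|\zeta(x^*)\|^2\le\frac{a^2}{100n}.\tag{3.5}$$

The midpoint $z=(y_n+x^*)/2\in C$ satisfies $\zeta_n(z)\le-9a/20$.

*The problem EP.* Put $\psi(x)=\max_i(-\zeta_i(x)-i\delta)$, and let

$$F_1(x,y)=\psi'(x;y-x)=\max\{\langle g_i,x-y\rangle:i\text{ is active at }x\}.$$

The sections are convex and 1-Lipschitz, and (A₁) is clear. The inequality $F_1(x,y)\le\psi(y)-\psi(x)$ gives (A₂). Indices active near $x$ are active at $x$, which gives (A₃).

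By (3.5), no index $i>j$ is active at $y_j$. Since $\psi(x^*)\le0$,

$$F_1(z,y_n)=\psi'(z;z-x^*)\ge\psi(z)-\psi(x^*)\ge9a/20-n\delta\ge a/4.$$

*The problem VI.* Define $D:\mathbb R^n\to\mathbb R^n$ by $(D\xi)_1=\xi_1$ and $(D\xi)_i=\xi_i-\xi_{i-1}$ for $i>1$. Then $\|D\|\le2$, and

$$2\langle D\xi,\xi\rangle=\|D\xi\|^2+\xi_n^2.\tag{3.6}$$

Let $Ax=\frac12G^*D\zeta(x)$. By (3.6), $A$ is firmly nonexpansive. By (3.5), the vector $D\zeta(y_j)$ vanishes beyond coordinate $j$, so $Ay_j$ depends only on $g_1,\dots,g_j$.

For any $x$, with $v=D\zeta(x)$, we have

$$\begin{aligned}2\langle Ax,x-x^*\rangle&=\tfrac12\|v\|^2+\tfrac12\zeta_n(x)^2-\langle v,\zeta(x^*)\rangle\\&\ge\tfrac14\|v\|^2+\tfrac12\zeta_n(x)^2-\|\zeta(x^*)\|^2\\&\ge\|Ax\|^2+\tfrac12\zeta_n(x)^2-a^2/100.\end{aligned}\tag{3.7}$$

Hence $\langle Az,y_n-z\rangle=\langle Az,z-x^*\rangle\ge a^2/25$.

*The problem FP.* Let $K$ be the convex hull of the tree, and put $T=P_K(I-A)$. This is a nonexpansive self-mapping of $C$. By (3.7),

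$$\|Ty_n-x^*\|^2\le\|y_n-Ay_n-x^*\|^2\le\|y_n-x^*\|^2-a^2/3.$$

Write $\Delta=\|y_n-Ty_n\|$. Since $\|Ty_n-x^*\|\le\rho$, we obtain $\Delta(2\rho+\Delta)\ge a^2/3$. As $a\le\rho$, this gives $\Delta\ge a^2/(9\rho)$.

*The problem MP.* Let $f(x)=\|D\zeta(x)\|^2/8$. Its gradient $\frac14G^*D^*D\zeta(x)$ is 1-Lipschitz. Both $D\zeta(y_j)$ and $D^*D\zeta(y_j)$ vanish beyond coordinate $j$. The coordinates of $D\zeta(y_n)$ sum to $-a$, so

$$f(y_n)-f(x^*)\ge\frac{a^2}{8n}-\frac{a^2}{200n}\ge\frac{a^2}{9h}.$$

Since $a=r/4$, all four bounds follow. □

**Theorem 3.3** *The identities (1.4) hold for every nonempty bounded closed convex $C\subset H$. Moreover,*

$$q/2\le\gamma\le2q/(q+2)\le1.$$

*Proof* If $p>q$, the hypothesis of Theorem 3.1(a) holds for some $R$. If $p>\gamma$, the same is true of Theorem 3.1(b). This gives the upper bounds in (1.4).

For the lower bounds, it suffices to consider positive exponents. Choose $r\downarrow0$ along a sequence with $h_C(r)=r^{-q+o(1)}$. Since $\rho\le\operatorname{diam}C$, Theorem 3.2 gives the claims for EP, VI and MP. For FP, apply it to trees attaining $k_C(\varepsilon)$. These satisfy $(\rho/r)^2\le\operatorname{diam}C/\varepsilon$, so the loss is again only logarithmic.

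The last assertion follows from $k_C(r^2/\operatorname{diam}C)\ge h_C(r)$ and Lemma 2.1(a), (b), the case of a single point being trivial. □

Lemma 2.1(c) now gives a limit on the speed attainable without compactness.

**Corollary 3.1** *If $C$ is not compact, then $1\le\operatorname{ord}N_{\rm EP}\le2$ and $2/3\le\operatorname{ord}N_{\rm FP}\le1$.*

We also obtain an upper bound for the common solution problem of [1]. Let $T_\lambda$ be the resolvent of $F_1$. It is nonexpansive, takes values in $C$, and has the solutions of (1.1) as its fixed points [1, Lemma 2.2].

**Corollary 3.2** *Let $F_1$ satisfy Assumption 2.1, let $T:C\to C$ be nonexpansive, and suppose that (1.1) and (1.3) have a common solution. If $h_C(r)\le(R/r)^p$ for all $r>0$ and $0<\varepsilon\le R$, then $c(R/\varepsilon)^p\ln^2(eR/\varepsilon)$ evaluations of $T$ and $T_\lambda$ give $y\in C$ with $\|y-Ty\|\le\varepsilon$ and $\|y-T_\lambda y\|\le\varepsilon$.*

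*Proof* Run Algorithm 3.1 with $r=\varepsilon/2$. If $\|y-Sy\|>\varepsilon$ for some $S\in\{T,T_\lambda\}$, cut with $\{x:\|x-Sy\|\le\|x-y\|\}$. This half-space is at distance greater than $r$ from $y$ and contains every common solution. The position never becomes empty, so a suitable $y$ is named within $\kappa(C,r)$ moves. Apply Lemma 3.2. □

## 4 Examples

**Example 4.1** In $H=\ell_2$, let $C$ be one of the sets

$$\{x:\|x\|_p\le1\}\quad(1\le p\le2),\qquad\{x:|x(j)|\le j^{-1/p}\ \forall j\}\quad(0<p<2).$$

We claim that $q=p$ and $\gamma=2p/(p+2)$. The vertices $\{\pm n^{-1/p}\}^n$ form a tree that gives both lower bounds. By Theorem 3.3, it remains to prove

$$h_C(r)\le c\,r^{-p}\ln(e/r),\quad0<r\le1.\tag{4.1}$$

Put $m=r^{-p}$. Separating the coordinates of modulus greater than $r$, write each point of $C$ as $b+z$. Here $b$ has at most $m$ nonzero coordinates, and $\|z\|^2\le cmr^2$.

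Take a tree of height $h$ and separation $r$. At each node fix a separating hyperplane with unit normal $g$, at distance at least $r/2$ from both hulls. To encode $\sigma$, write $x_\sigma=b+z$ and maintain estimates $b',z'$, initially zero. Guess each letter from the side on which $b'+z'$ lies. A wrong guess implies $|\langle g,x_\sigma-b'-z'\rangle|\ge r/2$, and we make one of two corrections.

- If $|\langle g,z-z'\rangle|\ge r/4$, add $\pm rg/4$ to $z'$. This decreases $\|z-z'\|^2$ by at least $r^2/16$, so it happens at most $cm$ times.
- Otherwise, some $j$ in the support of $b$ has $|g(j)|\,|b(j)-b'(j)|\ge r/(4m)$. Set $b'(j)$ to a multiple of $r/(8m)$ nearest to $b(j)$. No coordinate is corrected twice. In particular $|g(j)|\ge r/(4m)$, which leaves at most $16m^2/r^2$ candidates for $j$.

The times and contents of the corrections determine $\sigma$. Since $h\le c/r^2$, each correction is described by $c\ln(e/r)$ bits. There are $2^h$ words, and (4.1) follows.

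Thus every $q\in(0,2]$ occurs, and the bounds in Corollary 3.1 are attained. On the $\ell_1$-ball, $N$ evaluations give a fixed point residual of at most $N^{-3/2+o(1)}$, and the exponent $3/2$ cannot be increased. On the Hilbert ball the optimal order is $1/N$ [6, 7]. For the other three problems on $\ell_p$-balls we claim no novelty; compare [9, 10].

**Example 4.2** Let $(e_s)$ be orthonormal vectors indexed by the nonempty binary words of length at most $h$. Let $C$ be the convex hull of

$$x_\sigma=h^{-1/2}\sum_{j=1}^he_{\sigma_1\cdots\sigma_j},\qquad\sigma\in\{0,1\}^h.$$

These points form a tree with separation $h^{-1/2}$ and diameter at most 2. By Theorem 3.2,

$$N_{\rm EP}(c_1h^{-1/2})\ge\lfloor ch/\ln(eh)\rfloor.$$

Cubes in projections do not detect this. Let $P$ be an orthogonal projection of rank $n$. At most $hn^2$ words satisfy $\|Pe_s\|^2\ge1/(hn)$. Truncate the sum defining $x_\sigma$ after its last such word. There are at most $hn^2+1$ resulting vectors, each of norm at most one, and the remainder has a projection of norm at most $n^{-1/2}$. Hence

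$$w(PC)\le\sqrt{2\ln(hn^2+1)}+1.$$

An $n$-dimensional cube of side $h^{-1/2}$ has width $n/\sqrt{2\pi h}$. It can therefore lie in $PC$ only if $n\le c\sqrt{h\ln(eh)}$.

## 5 Conclusions

Separated trees determine the optimal deterministic query exponents of four basic problems on every bounded closed convex subset of a Hilbert space. A tree of height $h$, separation $r$ and diameter $\rho$ forces about $h$ queries, up to a logarithmic factor. It does so at accuracy of order $r$ for equilibria, $r^2$ for variational inequalities, $r^2/\rho$ for fixed points and $r^2/h$ for smooth minimization. At the level of exponents, these trees are the only obstruction.

The matching upper bounds use a power bound on the heights at all scales, and we have not proved that the bounds agree at each individual accuracy for every set. Randomized methods, and the arithmetic cost of choosing the points in Algorithm 3.1, are not covered.
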